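# Global Convergence of the Two-Phase Model Algorithm without Regularity of the Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-phase model algorithm of Martínez alternates a restoration step with a tangent step. Its convergence theorem, like those of later Inexact Restoration methods, requires restoration to behave as it does for regular constraints. We replace this requirement by a bound on the restoration step and on the change of multipliers that can always be enforced. Under Lipschitz and boundedness conditions, the lower limit of the norm of the tangent Cauchy direction is then at most a constant times the square root of the limiting infeasibility. Hence every bounded, asymptotically feasible run has a limit point satisfying the Approximate Gradient Projection condition, however degenerate the constraints are. All limit points satisfy it if, in addition, the infeasibility obeys a Łojasiewicz inequality and the nonmonotonicity tolerances decay geometrically. Examples show that the square root is optimal, that the restoration step cannot be left unrestricted, and that no weaker modulus of continuity can replace the Lipschitz condition. After a small change in the restoration step, the lower limit is zero for every bounded run on a continuously differentiable problem, feasible or not.

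**Key Words:** Nonlinear programming, two-phase methods, Inexact Restoration, trust regions, degenerate constraints, global convergence.

## 1 Introduction

This paper concerns the nonlinear program

$$\text{Minimize } f(x)\quad\text{subject to}\quad C(x)=0,\quad x\in\Omega. \tag{1}$$

Here $\Omega\subset\mathbb R^n$ is closed and convex, and $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^m$ are of class $C^1$. We write $A(x)$ for the Jacobian of $C$ and $\|\cdot\|$ for the Euclidean norm, and we set

$$\varphi(x)=\tfrac12\|C(x)\|^2,\qquad \ell(x,\lambda)=f(x)+\langle\lambda,C(x)\rangle .$$

A two-phase method moves from $x$ to a more feasible point $y$, and then decreases the objective on the linearized constraints through $y$. The idea goes back to gradient projection and gradient restoration (Refs. 1–2). Martínez (Ref. 3) gave a model algorithm of this kind, globalized by trust regions and the merit function of Ref. 4. He proved that its feasibility Cauchy direction $d_n$ tends to zero.

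His main result, Theorem 6.6, states that the tangent Cauchy direction $d_t$ tends to zero along a subsequence. Besides Lipschitz and boundedness conditions, it has three assumptions:

- $C(x^k)\to0$.
- The restoration step has length $O(\|C(x^k)\|)$.
- This step decreases $\varphi$ by a multiple of $\|C(x^k)\|\delta$ whenever the radius $\delta$ is below a certain multiple of $\|C(x^k)\|$.

The last two are derived in Ref. 3 from the existence of inexact Newton steps, which is a regularity property of the constraints.

The Inexact Restoration methods that followed (Ref. 5) have stronger guarantees. Fischer and Friedlander (Ref. 6) proved that the whole sequence of tangent steps vanishes, and Bueno and Martínez (Ref. 7) obtained complexity bounds. Andreani, Ramos and Secchin (Ref. 8) reached complementary approximate KKT points. A recent general framework is given in Ref. 9. To our knowledge, the optimality results of this theory all depend on a restoration condition such as

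$$\|C(y)\|\le r\|C(x)\|,\qquad \|y-x\|\le\kappa\|C(x)\|\qquad(r<1), \tag{2}$$

sometimes with $f(y)-f(x)$ in place of $\|y-x\|$. Condition (2) is also assumed by Li and Milz (Ref. 10), who show that it implies an error bound. It cannot be met near the feasible set even for $C(x)=x_1^2$, $f(x)=-x_1$.

SQP theories that allow rank deficiency (Refs. 4, 11, 12) list convergence to a nonregular point as a separate possible outcome. Penalty and augmented Lagrangian methods do reach sequential optimality conditions without regularity, by solving subproblems with increasing accuracy (Refs. 13–14).

We show that the algorithm of Ref. 3 needs no regularity either. Theorem 5.1, which contains Theorem 6.6 of Ref. 3, bounds $\liminf\|d_t\|$ under Lipschitz and boundedness conditions. Suppose that the free choices in the algorithm satisfy

$$\|y-x\|+\|\lambda'-\lambda\|\,\|C(x)\|\le\sigma\|d_n\|, \tag{3}$$

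where $\lambda,\lambda'$ are the old and new multiplier estimates and $\sigma\ge1$ is any constant. The Cauchy point with $\lambda'=\lambda$ always qualifies. The theorem then gives

$$\liminf\|d_t\|\le \text{const}\cdot\limsup\|C(x^k)\|^{1/2}. \tag{4}$$

Bounding a normal step by the gradient of the infeasibility is a device of Curtis, Nocedal and Wächter (Ref. 12). Our contribution is the optimality conclusion that it yields for degenerate constraints.

Section 2 explains the idea, Section 3 states the algorithm, and Section 4 collects basic estimates. Section 5 proves the main theorem. Section 6 treats asymptotically feasible runs and gives conditions under which all limit points are stationary. Section 7 shows that (4) is sharp. Section 8 modifies the restoration step so that, for bounded runs, neither Lipschitz continuity nor feasibility is needed. Section 9 contains closing remarks.

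## 2 General Motivation

This section is informal. The danger for a two-phase method is that restoration undoes the progress of the tangent step. The weight $\theta$ of the objective in the merit function is then reduced, the steps shrink, and the iterates may stall.

Ref. 3 excludes this by comparing $\delta$ with $\|C(x)\|$. For degenerate constraints $\|d_n\|$ can be far smaller than $\|C(x)\|$, and it is the better quantity to compare with $\delta$. A Cauchy restoration step decreases $\varphi$ by about $\|d_n\|^2$, while a tangent step increases it by at most about $\|C(x)\|\delta^2+\delta^4$. Near feasibility, radii much larger than $\|d_n\|$ are therefore accepted.

The tangent step then gains about $\|d_t\|\delta$ in the Lagrangian, and under (3) restoration loses only $O(\|d_n\|)$. Unless $d_t$ is small, there is no reason to reduce $\theta$.

## 3 Description of the Algorithm

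Fix $\gamma,\eta>0$, and let $P_S$ be the orthogonal projection on $S$. For $x,y\in\Omega$ put

$$\pi(y)=\{z\in\Omega: A(y)(z-y)=0\},$$

$$d_n(x)=P_\Omega(x-\gamma\nabla\varphi(x))-x,\qquad d_t(y)=P_{\pi(y)}(y-\eta\nabla f(y))-y .$$

A feasible point $x^*$ is an *Approximate Gradient Projection (AGP) point* if $d_t(y^j)\to0$ for some sequence $y^j\to x^*$ in $\Omega$. Every local minimizer is an AGP point, with no constraint qualification (Ref. 15).

To *backtrack* for a function $h$ from $p$ along $d$ means to multiply $t$ by factors in $[0.1,0.9]$ until

$$h(p+td)\le h(p)+0.1\,t\langle\nabla h(p),d\rangle .$$

Trust regions are measured in an arbitrary norm $|\cdot|$. The following is the algorithm of Ref. 3 in shorter notation.

**Algorithm 3.1.** The data are $\delta_{min},M_1>0$, an initial penalty parameter $\theta_{-1}\in(0,1]$, a summable sequence $\omega_k\ge0$, a point $x^0\in\Omega$, and $\lambda^0$ with $\|\lambda^0\|\le M_1$. At iteration $k$ write $x=x^k$, $\lambda=\lambda^k$, $d_n=d_n^k=d_n(x^k)$, and $\theta_k^{min}=\min\{\theta_{-1},\dots,\theta_{k-1}\}$.

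**Step 1.** *Initialization.* Stop if $d_n(x)=d_t(x)=0$. Otherwise choose $\delta\ge\delta_{min}$ and set $\theta=\min\{1,\theta_k^{min}+\omega_k\}$.

**Step 2.** *Restoration.* If $d_n=0$, set $y=x$. Otherwise backtrack for $\varphi$ from $x$ along $d_n$, starting at $t=\min\{1,0.8\delta/|d_n|\}$, to obtain $y_c$. Choose $y\in\Omega$ with $|y-x|\le0.8\delta$ and $\varphi(y)\le\varphi(y_c)$.

**Step 3.** *Tangent step.* Let $d_t=d_t(y)$. If $d_t=0$, set $z=y$. Otherwise backtrack for $\ell(\cdot,\lambda)$ from $y$ along $d_t$, starting at the largest $t\le1$ with $|y+td_t-x|\le\delta$, to obtain $z_c$. Choose $z\in\pi(y)$ with $|z-x|\le\delta$ and $\ell(z,\lambda)\le\ell(z_c,\lambda)$.

**Step 4.** *Multipliers.* Choose $\lambda'$ with $\|\lambda'\|\le M_1$. If $d_n=0$ and $C(x)\ne0$, take $\lambda'=\lambda$.

**Step 5.** *Penalty parameter.* Put

$$D=\varphi(x)-\varphi(y),\qquad N=\ell(y,\lambda')-\ell(x,\lambda),\qquad T=\ell(y,\lambda)-\ell(z,\lambda).$$

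Replace $\theta$ by the largest number, not exceeding its current value, for which

$$\mathrm{Pred}:=\theta(T-N)+(1-\theta)D\ \ge\ D/2 . \tag{5}$$

**Step 6.** *Acceptance.* Put

$$\mathrm{Ared}=\theta[\ell(x,\lambda)-\ell(z,\lambda')]+(1-\theta)[\varphi(x)-\varphi(z)].$$

If $\mathrm{Ared}\ge0.1\,\mathrm{Pred}$, end the iteration with $x^{k+1}=z$, $\lambda^{k+1}=\lambda'$, $\theta_k=\theta$, $\delta_k=\delta$, $\mathrm{Pred}_k=\mathrm{Pred}$, $\mathrm{Ared}_k=\mathrm{Ared}$. Otherwise multiply $\delta$ by a factor in $[0.1,0.9]$ and return to Step 2.

One pass through Steps 2–6 is a *trial*, and symbols without indices refer to a given trial. We put

$$R=\|y-x\|+\|\lambda'-\lambda\|\,\|C(x)\|,\qquad e=C(z)-C(y).$$

The definitions give

$$\ell(x,\lambda)-\ell(z,\lambda')=T-N-\langle\lambda'-\lambda,e\rangle, \tag{6}$$

$$\mathrm{Pred}-\mathrm{Ared}=\theta\langle\lambda'-\lambda,e\rangle+(1-\theta)\big[\langle C(y),e\rangle+\tfrac12\|e\|^2\big]. \tag{7}$$

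A trial is rejected exactly when $\mathrm{Pred}-\mathrm{Ared}>0.9\,\mathrm{Pred}$.

Both $D$ and $T$ are nonnegative. If $D=0$, then $d_n=0$, $y=x$ and $N=0$, so Step 5 leaves $\theta$ unchanged. When Step 5 does reduce $\theta$, the new value is

$$\theta=\frac{D}{2(N-T+D)}>0 . \tag{8}$$

Every iteration ends, by the following argument from Ref. 3. Fix $k$ and let $\delta\to0$. Then $e=o(\delta)$, because $A(y)(z-y)=0$. On the other hand, $\mathrm{Pred}$ is at least a positive multiple of $\delta$: use $\mathrm{Pred}\ge D/2$ if $d_n\ne0$, and $\mathrm{Pred}=\theta T$ with $\theta$ fixed otherwise. By (7), some trial is accepted.

From now on we assume that the algorithm does not stop. We write $\ell_k=\ell(x^k,\lambda^k)$, $\varphi_k=\varphi(x^k)$ and

$$\tau_k=\min\{\|d_t(y)\|:\ y\text{ is computed in a trial of iteration }k\}.$$

In this notation, the conclusion of Theorem 6.6 of Ref. 3 is $\liminf\tau_k=0$.

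We call a trial *costly* if $N>T/2$, and *cheap* otherwise. Costly trials have $D>0$, and

$$\mathrm{Pred}\ge\theta T/2\quad\text{at cheap trials.} \tag{9}$$

## 4 The Feasibility Direction Vanishes

Sections 4–6 use the following two assumptions throughout.

**Assumption 4.1.** *The mappings $\nabla f$, $A$ and $\nabla\varphi$ are Lipschitz continuous on $\Omega$.*

**Assumption 4.2.** *The sequences $f(x^k)$, $C(x^k)$, $\nabla f(x^k)$, $A(x^k)$ are bounded, and so are the steps $y-x$ of all trials.*

Both follow from the assumptions of Theorem 6.6 of Ref. 3. Both hold if $\Omega$ is bounded and $f,C$ are of class $C^2$. The first three results below are essentially in Ref. 3, and we prove them in the form needed later.

**Lemma 4.1.** *There are $c_1>0$ and $c_2,c_3\ge1$, depending only on the parameters of the algorithm and the constants in Assumptions 4.1–4.2, such that every trial satisfies*

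$$D\ge c_1\|d_n\|\min\{\|d_n\|,\delta\},\qquad T\ge c_1\|d_t\|\min\{\|d_t\|,\delta\}, \tag{10}$$

$$\ell(y,\lambda)-\ell(x,\lambda)\le c_2\|y-x\|,\qquad N\le c_2R, \tag{11}$$

$$\|e\|\le c_3\delta^2,\qquad \mathrm{Pred}-\mathrm{Ared}\le c_3\big(\theta\|\lambda'-\lambda\|+\|C(x)\|+\delta^2\big)\delta^2 . \tag{12}$$

*Moreover, $T\le c_2\delta$ at costly trials.*

**Proof.** The projection inequality and $A(y)d_t=0$ give

$$\langle\nabla\varphi(x),d_n\rangle\le-\|d_n\|^2/\gamma,\qquad\langle\nabla_x\ell(y,\lambda),d_t\rangle\le-\|d_t\|^2/\eta . \tag{13}$$

By Assumption 4.1, both backtracking tests hold for all $t$ below a fixed $\bar t\in(0,1]$. A search along $d$ starts at $t\ge\min\{1,0.2\delta/|d|\}$, so it ends at $t\ge\min\{0.1\bar t,0.2\delta/|d|\}$. This proves (10).

The gradient of $\ell(\cdot,\lambda)$ is uniformly bounded at points of $\Omega$ within any fixed distance of the iterates. Since $\|C(y)\|\le\|C(x)\|$, this gives (11). It also gives $T=O(\delta)$ for $\delta\le1$. At a costly trial $T<2N$ is bounded, so $T=O(\delta)$ for $\delta>1$ as well.

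Finally, $|z-y|\le1.8\delta$ and $A(y)(z-y)=0$ give $e=O(\delta^2)$, and (12) follows from (7). □

Lemma 4.1 has two qualitative consequences. The rest of this section uses only these and the boundedness of $\ell_k$ and $\varphi_k$, which will matter in Section 8.

**(P1)** For each $\varepsilon>0$ there is $c>0$ such that $\|d_n\|\ge\varepsilon$ implies $D\ge c\min\{1,\delta\}$, and $\|d_t\|\ge\varepsilon$ implies $T\ge c\min\{1,\delta\}$.

**(P2)** As $\delta\to0$, we have $e=o(\delta)$ and $\mathrm{Pred}-\mathrm{Ared}=o(\delta)$, uniformly over all trials.

Let $\theta_*=\lim\theta_k^{min}$. All values of $\theta$ in iteration $k$ lie in $[\theta_*,\theta_k^{min}+\omega_k]$, so they tend to $\theta_*$. Also,

$$0\le\theta_k-\theta_{k+1}^{min}\le\omega_k . \tag{14}$$

**Lemma 4.2.** *The sequence $\psi_k=\theta_k\ell_k+(1-\theta_k)\varphi_k$ converges, and $\sum\mathrm{Pred}_k<\infty$.*

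**Proof.** By (14), $\sum|\theta_{k+1}-\theta_k|<\infty$. The sequence $\psi_k$ is bounded, and

$$\psi_{k+1}=\psi_k-\mathrm{Ared}_k+(\theta_{k+1}-\theta_k)(\ell_{k+1}-\varphi_{k+1}).$$

Both claims follow from $\mathrm{Ared}_k\ge0.1\,\mathrm{Pred}_k\ge0$. □

For $0<\bar\delta\le\delta_{min}$, the *$\bar\delta$-trial* of an iteration is its last trial with $\delta\ge\bar\delta$. If this trial is rejected, its radius is less than $10\bar\delta$.

**Theorem 4.1.** *$d_n^k\to0$.*

**Proof.** Suppose that $\|d_n^k\|\ge\varepsilon>0$ infinitely often. At these iterations $\mathrm{Pred}\ge\frac c2\min\{1,\delta\}$, by (5) and (P1). By (P2), their $\bar\delta$-trials are accepted if $\bar\delta$ is small. Then $\mathrm{Pred}_k\ge c\bar\delta/2$ infinitely often, contrary to Lemma 4.2. □

The same argument shows that, when $\theta_*>0$, only costly trials can keep the tangent direction away from zero.

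**Lemma 4.3.** *Let $\theta_*>0$ and $\varepsilon>0$. For each sufficiently small $\bar\delta>0$, the $\bar\delta$-trial is costly in all but finitely many of the iterations with $\tau_k\ge\varepsilon$.*

**Proof.** By (9) and (P1), a cheap trial of such an iteration has $\mathrm{Pred}\ge\frac12\theta_*c\min\{1,\delta\}$. By (P2), a cheap $\bar\delta$-trial is accepted if $\bar\delta$ is small. It gives $\mathrm{Pred}_k\ge\theta_*c\bar\delta/2$, which by Lemma 4.2 happens finitely often. □

## 5 The Infeasibility Controls the Tangent Direction

We measure the inefficiency of restoration at iteration $k$ by

$$\beta_k=\max\{RT/D:\ \text{costly trials of iteration }k\},$$

with $\beta_k=0$ if all trials are cheap. Put $K=200c_2c_3/c_1^2$. The main theorem will be obtained by refuting the following hypothesis.

**Hypothesis 5.1.** *There is $\varepsilon>0$ such that, for all large $k$,*

$$\tau_k\ge\varepsilon\qquad\text{and}\qquad\beta_k\|C(x^k)\|\le B:=\varepsilon^2/K .$$

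Under this hypothesis, (10) gives, for all trials with $k$ large,

$$T\ge c_1\varepsilon\min\{\varepsilon,\delta\}. \tag{15}$$

The first lemma bounds the predicted reduction of a costly trial from below, independently of $\theta$.

**Lemma 5.1.** *Under Hypothesis 5.1, costly trials with $k$ large satisfy*

$$\mathrm{Pred}\ge\frac{T^2}{4c_2\beta_k},\qquad T^2\le c_2B\|C(x)\|,\qquad \beta_kT^2\le c_2B^2 . \tag{16}$$

*If also $\delta\le\varepsilon$, then $100\,\delta^2\le\|C(x)\|$.*

**Proof.** By (11), $T<2N\le2c_2R$, so $T^2\le2c_2\beta_kD$. The first inequality now follows from (5). Since $D\le\|C(x)\|^2/2$, we get $T^2\le c_2\beta_k\|C(x)\|^2$, which gives the other two.

If $\delta\le\varepsilon$, then (15) and the second inequality yield

$$\delta^2\le\frac{c_2B}{c_1^2\varepsilon^2}\|C(x)\|=\frac{\|C(x)\|}{200c_3}.\qquad\square$$

Next we show that the hypothesis drives the penalty parameter to zero.

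**Lemma 5.2.** *Under Hypothesis 5.1, $\theta_*=0$.*

**Proof.** Suppose that $\theta_*>0$, and apply Lemma 4.3 with one fixed $\bar\delta$. By (15) and (16), there is $c>0$ such that $\|C(x^k)\|\ge c$, and hence $\beta_k\le B/c$, for all large $k$.

Consider any costly trial with $k$ large and $\delta\le\varepsilon$. It satisfies

$$\|\lambda'-\lambda\|\le \frac Rc\le\frac{\beta_kD}{cT}.$$

We use $\mathrm{Pred}\ge D/2$ for the multiplier term of (12), and Lemma 5.1 for the other two terms. This gives

$$\frac{\mathrm{Pred}-\mathrm{Ared}}{\mathrm{Pred}}\le\frac{2c_3\beta_k\delta^2}{cT}+\frac{8c_2c_3\beta_k\|C(x)\|\delta^2}{T^2}\le\frac{2c_3B}{c^2c_1\varepsilon}\,\delta+0.04 .$$

Thus costly trials with small radius are accepted.

Now apply Lemma 4.3 with a sufficiently small $\bar\delta$. For large $k$ the $\bar\delta$-trial is costly, and it cannot be rejected. By (15), (16) and $\beta_k\le B/c$, the numbers $\mathrm{Pred}_k$ stay away from zero. This contradicts Lemma 4.2. □

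To finish, we examine a trial that reduces $\theta$ and show that the preceding trial should have been accepted.

**Theorem 5.1.** *Let Assumptions 4.1–4.2 hold. Suppose that $\{\beta_k\}$ is bounded, or that $\lambda'=\lambda$ at all trials. Then*

$$\Big(\liminf_{k\to\infty}\tau_k\Big)^2\le K\limsup_{k\to\infty}\beta_k\|C(x^k)\| . \tag{17}$$

**Proof.** If (17) fails, Hypothesis 5.1 holds, so $\theta_*=0$ by Lemma 5.2. Hence Step 5 reduces $\theta$ in infinitely many iterations.

Consider a trial with such a reduction and with $k$ large. Since $\theta\le1/4$, (8) gives $N-T\ge D>0$. The trial is therefore costly, and $N-T+D\le2N$. By (8), (11) and (16),

$$\theta\ge\frac D{4N}\ge\frac{D}{4c_2R}\ge\frac{T}{4c_2\beta_k}\ge\frac{T^3}{4c_2^2B^2}. \tag{18}$$

So $T\to0$ along these trials, and $\delta\to0$ by (15). In particular, for large $k$ we have $\delta<\delta_{min}$ and $10\delta\le\varepsilon$.

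The trial is thus preceded by a rejected trial of the same iteration, whose quantities we mark with a hat. We have $\hat\delta\le10\delta$ and $\hat\theta\ge\theta$. Lemma 5.1, (15) and (18) give

$$\hat\delta^2\le\|C(x)\|,\qquad\hat T\ge c_1\varepsilon\hat\delta,\qquad\hat\theta\ge\frac{c_1\varepsilon\hat\delta}{40c_2\beta_k}.$$

We apply (9) if the rejected trial is cheap, and (16) if it is costly. In both cases

$$\widehat{\mathrm{Pred}}\ge\frac{c_1^2\varepsilon^2\hat\delta^2}{80c_2\beta_k}.$$

By (12),

$$\frac{\widehat{\mathrm{Pred}}-\widehat{\mathrm{Ared}}}{\widehat{\mathrm{Pred}}}\le\frac{80c_2c_3}{c_1^2\varepsilon^2}\Big(\beta_k\hat\theta\|\hat\lambda'-\lambda\|+2B\Big).$$

Since $\hat\theta\to0$, the first term in parentheses tends to zero under either assumption of the theorem. The right side therefore tends to $0.8$. Rejection requires the left side to exceed $0.9$, which is a contradiction. □

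The safeguard (3) keeps $\beta_k$ bounded, whatever the constraints are.

**Assumption 5.1.** *There is $\sigma\ge1$ such that $R\le\sigma\|d_n^k\|$ at all trials with $k$ large.*

This restricts the implementation and not the problem. Whenever a proposed pair $(y,\lambda')$ violates it, one may use $(y_c,\lambda)$ instead.

**Corollary 5.1.** *Under Assumptions 4.1, 4.2 and 5.1,*

$$\liminf\tau_k\le\sigma\sqrt{2c_2K/c_1}\ \limsup\|C(x^k)\|^{1/2}.$$

*If also $\{x^k\}$ is bounded and $C(x^k)\to0$, some limit point is an AGP point.*

**Proof.** By Lemma 4.1, a costly trial with $k$ large has

$$T\le\min\{2c_2R,\ c_2\delta\}\le2c_2\sigma\min\{\|d_n\|,\delta\}.$$

By (10), $\beta_k\le2c_2\sigma^2/c_1$ for large $k$, and Theorem 5.1 applies. The last claim follows because $\|y-x^k\|\le\sigma\|d_n^k\|\to0$. □

**Remark 5.1.** Theorem 5.1 contains Theorem 6.6 of Ref. 3. Adopt the assumptions of that theorem and suppose that $\liminf\tau_k>0$. Then $R=O(\|C(x)\|)$. With the constants of Ref. 3, its Corollary 6.1 and the proof of its Lemma 6.3 give

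$$T\ge c_6\min\{\tilde\delta,\delta\},\qquad N\le(c_6/\alpha)\|C(x)\|.$$

For large $k$, a costly trial therefore has $\|C(x)\|\ge\alpha\delta/2$. Assumption 6.3 of Ref. 3 then gives $D\ge c_{12}\|C(x)\|\delta$. Since $T\le c_2\delta$, the sequence $\beta_k$ is bounded, and (17) is contradicted.

## 6 Optimality of the Limit Points

In this section Assumptions 4.1, 4.2 and 5.1 hold, and $C(x^k)\to0$. In particular, $\ell_k-f(x^k)\to0$. The first lemma makes precise the separation of scales described in Section 2.

**Lemma 6.1.** *If $\theta_*>0$, then $\tau_k\to0$. If $\theta_*=0$, then $\|d_n^k\|/\delta_k\to0$.*

**Proof.** Let $\theta_*>0$, and suppose that $\tau_k\ge\varepsilon>0$ infinitely often. By Lemma 4.3 and (P1), infinitely many trials have $N$ above a positive constant. This contradicts $N\le c_2\sigma\|d_n^k\|\to0$.

Let $\theta_*=0$ and fix $M\ge1$. For large $k$ with $d_n^k\ne0$, consider the $\bar\delta$-trial with $\bar\delta=M\|d_n^k\|$. It has $\mathrm{Pred}\ge c_1\|d_n^k\|^2/2$. If it is rejected, then $\delta<10M\|d_n^k\|$, and the upper bound in (12) for $\mathrm{Pred}-\mathrm{Ared}$ is $o(\|d_n^k\|^2)$. This is incompatible with rejection for large $k$. Hence $\delta_k\ge M\|d_n^k\|$ eventually. □

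It follows that the Lagrangian itself decreases while the tangent direction is not small.

**Lemma 6.2.** *We have $\limsup(\ell_{k+1}-\ell_k)\le0$. Moreover, for each $\varepsilon>0$ there is $c>0$ such that, for large $k$,*

$$\tau_k\ge\varepsilon\quad\Longrightarrow\quad\ell_k-\ell_{k+1}\ge c\min\{1,\delta_k\}.$$

**Proof.** At accepted trials $e\to0$ and $N\le c_2\sigma\|d_n^k\|\to0$. The first claim follows from (6).

If $\theta_*>0$, the implication is vacuous by Lemma 6.1. If $\theta_*=0$, that lemma gives $N\le o(\min\{1,\delta_k\})$. Also $e=o(\min\{1,\delta_k\})$, by (P2) and $e\to0$. The implication now follows from (6) and (P1). □

The next proof combines two familiar arguments. One estimates the decrease during the crossing of a neighborhood, as in trust-region theory (Ref. 16). The other examines upward crossings of a level, as in the study of Lyapunov functions (compare Ref. 17).

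**Theorem 6.1.** *Let Assumptions 4.1, 4.2 and 5.1 hold, and let $C(x^k)\to0$.*

*(a) If $f(x^k)$ converges, every limit point of $\{x^k\}$ is an AGP point.*

*(b) If $\{x^k\}$ is bounded, every number in $[\liminf f(x^k),\limsup f(x^k)]$ is the value of $f$ at an AGP limit point.*

**Proof.** (a) Suppose that a limit point $x^*$ is not an AGP point. Then there are $\varepsilon,r>0$ such that $\|d_t(y)\|\ge\varepsilon$ for all $y\in\Omega$ with $\|y-x^*\|\le2r$. Let $U$ be the closed ball of radius $r$ about $x^*$. Since the steps $y-x^k$ tend to zero, $x^k\in U$ implies $\tau_k\ge\varepsilon$ for large $k$.

By Corollary 5.1, $\liminf\tau_k=0$, so the sequence leaves $U$ infinitely often. Hence there are arbitrarily large $p<q$ with

$$\|x^p-x^*\|\le r/2,\qquad x^p,\dots,x^{q-1}\in U,\qquad x^q\notin U.$$

Lemma 6.2 gives

$$\ell_p-\ell_q\ge c\sum_{k=p}^{q-1}\min\{1,\delta_k\}\ge c\min\{1,|x^q-x^p|\}.$$

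The right side stays away from zero, contrary to the convergence of $\ell_k$.

(b) If the interval is a single point, use (a). Otherwise let $v$ be an interior point. Infinitely many $k$ satisfy $\ell_k\le v<\ell_{k+1}$. Along them, Lemma 6.2 gives $\ell_k\to v$ and $\tau_k\to0$. Any limit point of these iterates is an AGP point with value $v$. The set of AGP limit points is compact, so the endpoints are attained too. □

We now give a condition, involving the constraints but not $f$, under which (a) applies. The use of a power of $\varphi$ to bound the length of descent steps is Łojasiewicz's classical idea; see Ref. 18.

**Theorem 6.2.** *Let Assumptions 4.1, 4.2 and 5.1 hold, and let $C(x^k)\to0$. Suppose that, for some $c>0$ and $a\in[1/2,1)$,*

$$\|d_n^k\|\ge c\,\varphi_k^{\,a}\quad\text{for all large }k, \tag{19}$$

*and that $\sum\omega_k^{\,p}<\infty$ for $p=(1-a)/a$. Then $f(x^k)$ converges, and every limit point of $\{x^k\}$ is an AGP point.*

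**Proof.** By Theorem 6.1(a), it suffices to prove that $\ell_k$ converges. If $\theta_*>0$, this follows from Lemma 4.2.

Let $\theta_*=0$. By Lemma 6.1, we may consider only indices for which $\theta_k\le1/2$, $\delta_k\ge\|d_n^k\|$ and (19) hold. Put $\rho_k=(1-\theta_k)/\theta_k$. Since $\mathrm{Ared}_k\ge0$,

$$\ell_{k+1}-\ell_k\le\rho_k(\varphi_k-\varphi_{k+1}). \tag{20}$$

Suppose that $\ell_{k+1}>\ell_k$. Then $\mathrm{Ared}_k\ge0.05D$ and (10) give

$$\varphi_k-\varphi_{k+1}>0.05\,c_1\|d_n^k\|^2 .$$

In particular, $\|C(z)\|\le\|C(x)\|$. Using $\ell(z,\lambda)\le\ell(y,\lambda)$, (11) and (19), we obtain

$$\ell_{k+1}-\ell_k\le c_2R\le c_2\sigma\|d_n^k\|\le M\varphi_k^{-a}(\varphi_k-\varphi_{k+1}), \tag{21}$$

where $M=20c_2\sigma/(c_1c)$.

Define $H_k(s)=\int_0^s\min\{\rho_k,Mt^{-a}\}\,dt$. Then

$$\ell_{k+1}+H_k(\varphi_{k+1})\le\ell_k+H_k(\varphi_k). \tag{22}$$

Indeed, if $\ell$ increases, (22) follows from (20) and (21). If $\varphi$ increases, it follows from (20). If neither increases, it is obvious.

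We have $\int_0^\infty\max\{Mt^{-a}-\rho,0\}\,dt=M'\rho^{-p}$ for a constant $M'$. Therefore

$$|H_{k+1}(s)-H_k(s)|\le M'\,|\rho_{k+1}^{-p}-\rho_k^{-p}|\qquad(s\ge0).$$

The function $\theta\mapsto(\theta/(1-\theta))^p$ is increasing and Hölder continuous with exponent $p$ on $[0,1/2]$. By (14), $\rho_k^{-p}$ differs from a bounded monotone sequence by $O(\omega_k^p)$. So the right side above is summable.

By (22), the bounded sequence $\ell_k+H_k(\varphi_k)$ is nonincreasing up to summable errors, and it converges. Finally, $0\le H_k(\varphi_k)\le M\varphi_k^{1-a}/(1-a)\to0$. □

The theorem covers analytic constraints of any degeneracy. It also strengthens the conclusion of Ref. 3 in the regular setting of Section 7 of that paper.

**Corollary 6.1.** *Let Assumptions 4.1–4.2 hold and $C(x^k)\to0$. Every limit point is an AGP point in each of the following cases.*

*(a) Assumption 5.1 holds, $C$ is real analytic, $\Omega$ is semialgebraic, $\{x^k\}$ is bounded, and $\omega_k=O(q^k)$ for some $q\in(0,1)$.*

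*(b) There are $r<1$ and $\kappa>0$ such that, for large $k$, all trials have $\|y-x\|\le\kappa\|C(x)\|$, and some vector $s$ satisfies*

$$x+s\in\Omega,\qquad\|C(x)+A(x)s\|\le r\|C(x)\|,\qquad\|s\|\le\kappa\|C(x)\|.$$

**Proof.** (a) We use Theorem 3.1 of Ref. 18. If $h$ is subanalytic, has closed domain and is continuous on it, then near each critical point $\bar x$ one has $\operatorname{dist}(0,\partial h(x))\ge c|h(x)-h(\bar x)|^a$ for some $c>0$ and $a<1$.

Let $h$ be $\varphi$ plus the indicator function of $\Omega$. The limit points of $\{x^k\}$ form a compact set of minimizers of $h$. Hence one pair $c,a$, with $a\ge1/2$, works near all of them. Put $\xi^k=x^k+d_n^k$. Then

$$\nabla\varphi(\xi^k)-\nabla\varphi(x^k)-d_n^k/\gamma\in\partial h(\xi^k),$$

so $\varphi(\xi^k)^a=O(\|d_n^k\|)$. Consequently,

$$\|C(x^k)\|\le\|C(\xi^k)\|+O(\|d_n^k\|)=O(\|d_n^k\|^{1/(2a)}),$$

which is (19).

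(b) The projection inequality $\langle d_n+\gamma\nabla\varphi(x),s-d_n\rangle\ge0$ gives

$$\gamma(1-r)\|C(x)\|^2\le-\gamma\langle\nabla\varphi(x),s\rangle\le\|d_n\|\big(\|s\|+\gamma\|\nabla\varphi(x)\|\big).$$

Hence $\|C(x^k)\|=O(\|d_n^k\|)$. This yields Assumption 5.1, and (19) with $a=1/2$ and $p=1$. □

## 7 Three Examples

The following runs of Algorithm 3.1 use its freedom in the choice of $z$ and $\delta$. They show how far a theorem about the model algorithm can go.

**Theorem 7.1.** *Let $0<\varepsilon\le1/20$. There are runs on the box $\Omega=[-2,2]^4$, with linear $f$ and zero multipliers, such that $\tau_k=\varepsilon$ for all $k$, in each of the following situations.*

*(a) Assumptions 4.1, 4.2 and 5.1 hold with constants independent of $\varepsilon$, and $\|C(x^k)\|\to64\varepsilon^2$.*

*(b) $C$ is quadratic, $C(x^k)\to0$, and $\beta_k\|C(x^k)\|$ is bounded.*

*(c) Assumptions 4.2 and 5.1 hold, $C(x^k)\to0$, and $A$ and $\nabla\varphi$ have modulus of continuity $O(\mu)$ on $\Omega$. Here $\mu$ is any prescribed continuous, increasing, concave function with $\mu(0)=0$ and $\mu(t)/t\to\infty$ as $t\downarrow0$.*

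*In (b) and (c), the iterates converge to a feasible point that is not an AGP point.*

**Proof.** Denote the variables by $(u,v,w,s)$, and let $f=-u+\varepsilon w$. The constraints are

$$\text{(a) }\ C=(u,\ 64\varepsilon^2+v^2),\qquad\text{(b) }\ C=u^2+v^2,\qquad\text{(c) }\ C=(u,\ g(s)+W(v)),$$

where

$$g(s)=\int_0^st^4\sin^2(\pi/t)\,dt,\qquad W(v)=\int_0^{|v|}\mu(t)\,dt .$$

The function $g$ is increasing and of class $C^2$, with $g(1/j)>0$ and $g'(1/j)=0$ for $j=1,2,\dots$. Concavity of $\mu$ gives the required modulus of continuity, and also $W(v)\ge v\mu(v)/2$ for $v\ge0$.

Use the maximum norm for trust regions, with $\gamma=1/2$, $\eta=1$ and $\omega_k=0$. Begin each iteration with $\delta=\delta_{min}=1$. Start at $(u_0,0,0,1)$, where $0<u_0\le\varepsilon^2$.

*The ordinary iteration.* Let $x^k=(u,0,w,1/j)$ with $u=u_k=2^{-k}u_0$, and put $\Delta_k=u/(4\varepsilon)$. Let the radii decrease from $1$ to exactly $\Delta_k$. At every trial take $y=(u/2,0,w,1/j)$.

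This point satisfies $|y-x|=2\varepsilon\Delta_k\le0.8\delta$. In (a) and (c) it is the Cauchy point $x+d_n$, so Assumption 5.1 holds with $\sigma=1$, and $D=D_k=3u^2/8$. In (b) it is the Newton point, which is more feasible than the Cauchy point, and $D=D_k=15u^4/32$. In all cases

$$N=R=u/2,\qquad d_t=(0,0,-\varepsilon,0),\qquad z_c=y-(0,0,\min\{\varepsilon,\delta\},0),$$

and $\pi(y)$ fixes only the first coordinate.

When $\delta=\Delta_k$, take $z=z_c$. Then $\mathrm{Ared}=\mathrm{Pred}$, and the trial is accepted. Since $T=u/4$, (5) forces

$$\theta_k\le2D_k/u_k . \tag{23}$$

Choose $\theta_{-1}=16D_0/u_0$. By (23) for the preceding iteration, $\theta\le16D/u\le1/2$ throughout iteration $k$.

When $\delta>\Delta_k$, take $z=z_c+(0,\delta,0,0)$, which is admissible. Since $u\le4\varepsilon\delta$,

$$\mathrm{Pred}\le\theta\varepsilon\delta+D\le20\,\varepsilon\delta D/u .$$

Hence $\mathrm{Ared}\le0$, and the trial is rejected, provided that

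$$\varphi(z)-\varphi(y)\ge40\,\varepsilon\delta D/u . \tag{24}$$

*Cases (a) and (b).* In (a), the left side of (24) is at least $64\varepsilon^2\delta^2$, and the right side is at most $60\varepsilon^2\delta^2$. In (b), the corresponding bounds are $u^2\delta^2/4$ and $75\varepsilon^2u^2\delta^2$. So (24) holds in both cases, and all iterations can be ordinary. In (b), costly trials have $T<u$, which gives $\beta_k\|C(x^k)\|\le16/15$.

*Case (c).* The left side of (24) is at least $g(1/j)\,\delta\mu(\Delta_k)/2$, and the right side equals $60\varepsilon^2\Delta_k\delta$. So (24) holds if

$$g(1/j)\,\mu(\Delta_k)/\Delta_k\ge120\varepsilon^2 . \tag{25}$$

For each $j$, this is true for all large $k$. Take $u_0$ so small that it is true for $j=1$ and all $k$.

With $s=1/j$, perform at least one ordinary iteration. Continue until $\Delta_k\le h_j:=1/j-1/(j+1)$ and (25) holds for $j+1$ from then on. In the next iteration, let the radii end at $h_j$, and at this last trial take $z=z_c-(0,0,0,h_j)$. Then $\varphi(z)\le\varphi(y)$, so the trial is accepted, and $s$ becomes $1/(j+1)$.

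Inequality (23) may fail at this exceptional iteration. However, the following iteration $k$ still has $\theta\le\theta_{k-2}\le8D_k/u_k$, so the construction continues. We obtain $s\to0$ and $C(x^k)\to0$.

*The limit.* The total decrease of $w$ is at most $\sum\Delta_k+\sum h_j\le\varepsilon/2+1$. So the iterates converge, and the bounds of $\Omega$ are never active. Since $C$ does not depend on $w$, we have $\|d_t(y)\|\ge\varepsilon$ for every $y$ near the limit. □

By (a), the bound (4) is attained up to a constant factor. By (b), Assumption 5.1 cannot simply be deleted. More precisely, with fixed multipliers the condition $\beta_k\|C(x^k)\|\to0$ gives $\liminf\tau_k=0$, while boundedness of this product does not. By (c), Lipschitz continuity is the weakest modulus under which Corollary 5.1 holds.

## 8 A Modified Feasibility Step

In examples (a) and (c), the restoration step keeps its length while the radius shrinks. Both obstructions disappear if the two shrink together.

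**Algorithm 8.1.** Fix $\sigma\ge1$ and proceed as in Algorithm 3.1, with two changes. In Step 2, start backtracking at $t=\min\{1,\sigma\delta,0.8\delta/|d_n|\}$. In Steps 2 and 4, choose $y$ and $\lambda'$ so that

$$R\le\sigma\|d_n\|\min\{1,\delta\}. \tag{26}$$

The pair $(y_c,\lambda)$ satisfies (26), and every iteration ends by the argument of Section 3.

**Theorem 8.1.** *Let $f$ and $C$ be of class $C^1$, and let Algorithm 8.1 generate a bounded infinite sequence. Then*

$$d_n^k\to0\qquad\text{and}\qquad\liminf\tau_k=0 .$$

*Hence some limit point $x^*$ is stationary for $\varphi$ on $\Omega$ and is an AGP point for the constraints $C(x)=C(x^*)$, $x\in\Omega$. If $C(x^k)\to0$, conclusions (a) and (b) of Theorem 6.1 also hold.*

**Proof.** The points $x+td_n$ and $y+td_t$ for $t\in[0,1]$, and the points $z$ of trials with $\delta\le1$, lie in one compact convex subset of $\Omega$. On that set, $\nabla f$, $A$ and $\nabla\varphi$ are bounded and uniformly continuous. This gives (11) and (P2).

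By (13) and uniform continuity, the backtracking test along a direction of norm at least $\varepsilon$ holds for all $t$ below some $\bar t(\varepsilon)>0$. Each search starts at no less than a fixed multiple of $\min\{1,\delta\}$, so (P1) holds. Thus Lemmas 4.2–4.3 and Theorem 4.1 remain valid. In particular, $d_n^k\to0$.

By (11) and (26),

$$N\le c_2\sigma\|d_n^k\|\min\{1,\delta\}=o(\min\{1,\delta\})\qquad(k\to\infty). \tag{27}$$

Suppose that $\tau_k\ge\varepsilon>0$ for all large $k$. By (P1) and (27), all trials are eventually cheap. A cheap trial satisfies (5) for every $\theta\le1/2$, so $\theta_*>0$. Lemma 4.3 then produces infinitely many costly trials, which is a contradiction.

Hence $\liminf\tau_k=0$. Since $y-x^k\to0$, the point $x^*$ exists.

If $C(x^k)\to0$, the proof of Lemma 6.2 goes through with (27) in place of Lemma 6.1, for any $\theta_*$. The proof of Theorem 6.1 uses only that lemma, $\liminf\tau_k=0$ and $y-x^k\to0$. □

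## 9 Final Remarks

Convergence theories for two-phase methods usually ask restoration to make enough progress, which degenerate constraints may not allow. Under the Lipschitz and boundedness conditions used here, it suffices that restoration does not move too far, and an implementation can always enforce this.

We have not proved complexity bounds such as those of Ref. 7, or the complementarity property of Ref. 8. We also do not know whether (19) can be removed from Theorem 6.2. By Theorem 6.1, a bounded counterexample would need AGP points whose objective values fill an interval. The practical effect of (3) and (26) remains to be tested.
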